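# Optimal Regret for Online Unlearning with Convex Costs, With and Without Advance Notice

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner-unlearner must keep its regret small while erasing past cost functions on request. We determine the smallest regret attainable on convex Lipschitz costs, up to logarithmic factors, in the neighbourhood of every deletion schedule. The lower bounds place no limit on computation or memory, and the upper bounds are attained with exact unlearning. The answer depends on whether requests are announced beforehand. On some schedules the optimal regret is $\tilde\Theta(\sqrt T)$ with notice and $\tilde\Theta(T^{2/3})$ without it, and this is the largest possible ratio. For evenly spaced requests under the quadratic growth assumption of Hu, Schölkopf and Sanyal, regret $\tilde O(\sqrt T)$ is possible for about $T^{2/5}$ deletions and no more. Without a growth assumption, restarting after each deletion is optimal.

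## 1 Introduction

A model trained on a stream may later be asked to forget parts of that stream. Sometimes the date of erasure is agreed when the data are collected, as with a retention period. Sometimes the request comes without warning, as with the right to be forgotten. In both cases the learner loses information, and we ask how much regret this loss must cause.

Hu, Schölkopf and Sanyal [1], henceforth HSS, introduced the online learner-unlearner (OLU) model. For smooth convex costs with quadratic growth, they bound the regret over $T$ rounds with $k$ deletions by $O(\sqrt T+k^2+\mathcal G)$, where $\mathcal G$ depends on the deletion schedule. They leave lower bounds open and suggest that any such bound needs a computational restriction. Lower bounds are known in the offline setting for excess risk, deletion capacity and running time [2, 3, 4]. The closest online result is due to Schneider and Vodrahalli [5]. They show that a learner which remembers only the last $W$ rounds has optimal regret of order $T/\sqrt W$ against a fixed expert. This corresponds to one schedule, known in advance. Immorlica et al. [6] study algorithms under a related retention limit.

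We find the best possible dependence on the schedule. Assign each request to an interval of rounds $I$, its *cell*, which contains the deleted round and has length comparable to the time between learning and deletion. Let $k_I$ be the number of requests with cell $I$. Up to logarithms, the optimal regret is

$$
\sqrt T+\sum_I\min\{k_I,\sqrt{|I|}\}+\mathcal M\quad\text{without notice},\qquad
\sqrt T+\sum_I\sqrt{k_I}+\mathcal M\quad\text{with notice}.
$$

The explicit term $\mathcal M$ accounts for the movement of the HSS comparator after each deletion. It disappears if the comparator is held fixed.

Our contributions are the following.

- **Algorithm.** One exact OLU attains the first rate on all schedules, without knowing the schedule or the growth parameter (Theorem 2).
- **Lower bounds.** Both rates are optimal, even for approximate unlearning with unlimited computation (Theorem 4). Advance notice is worth a factor of up to $\tilde\Theta(T^{1/6})$.
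- **Limits of the HSS bounds.** For evenly spaced requests, their $k^2$ term can be lowered to $\min\{\sqrt{kT},k^{5/2}/\sqrt T\}$ and no further. Two bounds that they state without quadratic growth cannot hold as stated.

Section 2 sets up the problem. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 a comparison and open problems. Full proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Protocol.** The domain $\mathcal K\subset\mathbb R^d$ is compact and convex with diameter $D$. The horizon $T\ge2$ is a power of two. An oblivious adversary fixes convex $L$-Lipschitz costs $f_1,\dots,f_T$ and a *schedule* $\sigma=\{(u_i,\tau_i)\}_{i=1}^k$. The indices $u_i$ are distinct, $u_i<\tau_i$, and $\tau_1<\dots<\tau_k<T$. Put $\tau_0=0$, $\tau_{k+1}=T$ and $\Delta_i=\tau_{i+1}-\tau_i$.

In round $t$, the learner first receives the request to delete $f_{u_i}$ if $t=\tau_i$. It then outputs $z_t\in\mathcal K$ and observes $f_t$. An *on-demand* learner finds out about each request when it arrives. An *announced* learner is given the whole schedule before round one.

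**Unlearning.** The $i$-th *reference run* is the run of the learner with $f_{u_1},\dots,f_{u_i}$ replaced by a skip symbol $\perp$. As in the algorithms of HSS, deletion indices and times are public, so the reference run receives the same schedule information as the actual run.

**Definition 1** (HSS). A learner is an $(\alpha,\varepsilon)$-OLU if, for all costs, all schedules and every $i$, the law of $(z_t)_{\tau_i\le t<\tau_{i+1}}$ has $\alpha$-Rényi divergence at most $\varepsilon$ from its law in the $i$-th reference run. It is *exact* if $\varepsilon=0$.

**Regret.** Let $F=\sum_{t=1}^Tf_t$, and let $z_i^\star$ minimise $F_i=F-\sum_{j\le i}f_{u_j}$ over $\mathcal K$. Following HSS,

$$
\operatorname{Regret}_T=\sum_{i=0}^k\ \sum_{t=\tau_i+1}^{\tau_{i+1}}\big[f_t(z_t)-f_t(z_i^\star)\big].
$$

**Assumption 1** (Quadratic growth with parameter $\lambda\ge0$). For all $z\in\mathcal K$, we have $F(z)-F(z_0^\star)\ge\frac\lambda2\|z-z_0^\star\|^2$.

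The case $\lambda=0$ is no assumption. HSS require each partial sum $\sum_{t\le\tau_i}f_t$ to have quadratic growth with parameter $\kappa(\tau_i-\tau_{i-1})$. Their proofs use the growth of $F$, so we read this requirement as including $i=k+1$. It then implies Assumption 1 with $\lambda=\kappa(T-\tau_k)$.

### 2.2 Deletion schedules

A *dyadic interval* is a set of rounds $(p\ell,(p+1)\ell]$ with $p$ an integer and $\ell$ a power of two.

**Definition 2** (Cell). For a request $(u,\tau)$, let $\ell$ be the power of two with $2\ell\le\tau-u+1<4\ell$. The *cell* of the request is the dyadic interval of length $\ell$ containing $u$.

It follows that a request with cell $I$ arrives shortly after $I$ ends:

$$
\max I<\tau<\max I+4|I|. \tag{1}
$$

With $k_I$ the number of requests whose cell is $I$, define

$$
\mathcal G_{\rm dem}=\sum_I\min\{k_I,\sqrt{|I|}\},\qquad
\mathcal G_{\rm ann}=\sum_I\sqrt{k_I},\qquad
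\mathcal M=\sum_{i=1}^k\min\Big\{1,\frac{iL}{\lambda D}\Big\}\sqrt{\Delta_i}.
$$

For $\lambda=0$, the minimum in $\mathcal M$ is $1$. Since $k_I\le|I|$, we have $\mathcal G_{\rm ann}\le\mathcal G_{\rm dem}\le k$.

**Optimality near a schedule.** A learner designed for a single schedule knows that schedule in effect. To distinguish the two kinds of learner, we allow small perturbations.

**Definition 3.** The neighbourhood $\mathcal N(\sigma)$ consists of the schedules obtained from $\sigma$ by omitting any requests and moving each remaining index within its cell. Let $R_{\rm dem}(\sigma)$ be the infimum, over on-demand $(\alpha,\varepsilon)$-OLUs, of the worst expected regret over schedules in $\mathcal N(\sigma)$ and costs satisfying Assumption 1. Define $R_{\rm ann}(\sigma)$ in the same way for announced OLUs. In both cases the learner may depend on $\sigma$.

A perturbation keeps the times of the remaining requests and changes each gap $\tau_i-u_i$ by a factor of at most two. It can increase our three quantities only by constant factors.

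**Lemma 1.** If $\sigma'\in\mathcal N(\sigma)$, then $\mathcal G_{\rm dem}(\sigma')\le5\mathcal G_{\rm dem}(\sigma)$, $\mathcal G_{\rm ann}(\sigma')\le2\mathcal G_{\rm ann}(\sigma)$ and $\mathcal M(\sigma')\le\mathcal M(\sigma)$.

## 3 Multiscale Unlearning

We construct a learner for which forgetting a whole dyadic interval $I$ costs $\tilde O(\sqrt{|I|})$ regret. Forgetting one round then costs $\tilde O(1)$. The learner serves the requests of a cell one at a time until it has received $\sqrt{|I|}$ of them. At that point it discards the whole cell, including costs that nobody asked it to delete. This switch is the classical rent-or-buy rule [7].

**The objective.** Rescale so that $L=D=1$, and fix $z_\circ\in\mathcal K$. A *tree* $x$ assigns a point $x_J\in\mathcal K$ to every dyadic interval $J\subseteq[1,T]$. Write $\partial_Jx=x_J-x_{J^+}$, where $J^+$ is the parent of $J$. At the root, use $z_\circ$ in place of $x_{J^+}$. Put $\delta=1/T$ and

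$$
\psi(v)=(\|v\|+\delta)\ln(1+\|v\|/\delta)-\|v\|.
$$

For a set $A$ of rounds, define the strictly convex function

$$
\Phi_A(x)=\sum_{t\in A}f_t(x_{\{t\}})+\sum_J\Big[\frac{|A\cap J|}{\sqrt{|J|}}\,\|\partial_Jx\|+2\sqrt{|J|}\,\psi(\partial_Jx)\Big]. \tag{2}
$$

Dyadic representations of a changing comparator appear in [8, 9]. The pairing of $\psi$ with a norm penalty is borrowed from parameter-free mirror descent [10]. What we add is a bound on how the minimum of (2) changes when data are removed.

> **Algorithm 1** (Multiscale OLU). Set $A=\emptyset$. For $t=1,\dots,T$:
>
> 1. Suppose a request $(u,t)$ arrives and is the $n$-th request with cell $I$. If $n<\sqrt{|I|}$, remove $u$ from $A$. If $n=\lceil\sqrt{|I|}\rceil$, remove all of $I$ from $A$.
> 2. Compute the minimiser $x$ of $\Phi_A$ and output $z_t=x_{\{t\}}$.
> 3. Observe $f_t$ and, unless it is $\perp$, add $t$ to $A$.

### 3.1 Unlearning guarantee

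**Theorem 1.** Algorithm 1 is an exact on-demand OLU.

*Proof.* By (1), a cell is removed only after it has ended, so removed rounds never return to $A$. Thus $u_1,\dots,u_i\notin A$ from round $\tau_i$ onwards. The removals depend only on the schedule, so from that round the actual and reference runs have the same set $A$. Each output is determined by $t$, $A$ and $(f_s)_{s\in A}$. ∎

### 3.2 Regret guarantee

Let $\Lambda=1+2\ln(1+T)$.

**Theorem 2.** Under Assumption 1, on every schedule, Algorithm 1 satisfies

$$
\operatorname{Regret}_T\le LD\big[4+\Lambda\,(2\sqrt T+4\mathcal G_{\rm dem}+14\mathcal M)\big].
$$

**Proof sketch.** Consider $\min\Phi_A$ minus the comparator's cost on $A$. Adding a round raises this potential by at least the regret of that round, up to $4/T$. To control the removal of $I$, take the new minimiser and overwrite its subtree below $I$ with the comparator. The result has the comparator's cost on every removed round. Attaching the subtree adds a penalty of $O(\Lambda\sqrt{|I|})$. ∎

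In the convex bound of HSS, the schedule term is largest when early points are deleted. The term $\mathcal G_{\rm dem}$ behaves in the opposite way. If $u_i\le\tau_i/2$ for all $i$, then every cell is among the first four dyadic intervals of its length. Hence $\mathcal G_{\rm dem}=O(\sqrt T)$ for any number of requests.

An announced learner can do better by giving the rounds due for deletion to separate learners, one for each cell.

**Theorem 3.** There is an exact announced OLU which, under Assumption 1 and on every schedule, satisfies

$$
\operatorname{Regret}_T\le LD\big[4+\mathcal G_{\rm ann}+\Lambda\,(2\sqrt T+18\mathcal M)\big].
$$

## 4 Lower Bounds

In this section, $\mathcal K$ is a cube of diameter $D$ in $\mathbb R^d$ with $d\ge2$. We take $\alpha\ge1$, $0\le\varepsilon\le d/16$, and $T$ larger than a constant depending on $d$. Any fixed $\varepsilon$ is therefore covered in a fixed dimension. We write $c_d$ for positive constants depending only on $d$, and $C$ for absolute constants. Asymptotic notation treats $d$ as fixed, and tildes hide powers of $\log T$.

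### 4.1 Optimal regret

**Theorem 4.** Let $\sigma$ be any schedule, and let $0\le\lambda\le L(T-\tau_k)/(4D)$. For $\bullet\in\{{\rm dem},{\rm ann}\}$,

$$
\frac{c_d}{\log T}\ \le\ \frac{R_\bullet(\sigma)}{LD\,(\sqrt T+\mathcal G_\bullet+\mathcal M)}\ \le\ C\log T .
$$

The lower bounds use only $(L/D)$-smooth costs. If regret is measured against $z_0^\star$ in all rounds, the same bounds hold with $\mathcal M$ omitted.

**Proof sketch.** For the terms $\mathcal G_\bullet$, we choose a hidden optimal vertex. Until a final stretch of rounds, only costs that will be deleted carry information about it. The other costs are noise, so the learner must rediscover the vertex in every cell. An announced learner knows which $k_I$ rounds are informative and can detect a bias above $1/\sqrt{k_I}$. An on-demand learner does not know where they are. Up to $\sqrt{|I|}$ rounds of constant bias then stay hidden in the noise, and they are identified only when they must be forgotten.

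For $\mathcal M$, we use independent random signs between requests, as in lower bounds for dynamic regret [11]. The difficulty is that the adversary cannot choose the comparators $z_i^\star$ freely. We use the first $j$ deletions to flatten the total cost on a region of width about $jL/\lambda$. Each later deletion advances the first coordinate of the minimiser by a small step. A tiny convex term in the last round maps that coordinate to any desired value of the second coordinate. ∎

### 4.2 Consequences

**Corollary 1** (Value of advance notice). Under the conditions of Theorem 4, $R_{\rm dem}(\sigma)\le\tilde O(T^{1/6})\,R_{\rm ann}(\sigma)$. For $T$ a power of eight and $\lambda=LT/(8D)$, there is a schedule with

$$
R_{\rm ann}(\sigma)=\tilde\Theta(LD\sqrt T),\qquad R_{\rm dem}(\sigma)=\tilde\Theta(LD\,T^{2/3}).
$$

**Corollary 2** (No growth). If $\lambda=0$, both $R_{\rm dem}(\sigma)$ and $R_{\rm ann}(\sigma)$ are $\Theta\big(LD\sum_{i=0}^k\sqrt{\Delta_i}\big)$. Restarting online gradient descent after every request attains this rate.

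The next result uses the full growth assumption of HSS and does not perturb the schedule.

**Corollary 3** (Evenly spaced requests). Let $k\ge1$, $\Delta=T/(k+1)\ge2$, $\tau_i=i\Delta$ and $\tau_{i-1}<u_i<\tau_i$. Let $0<\kappa\le L/(4D)$. Consider $(L/D)$-smooth costs for which every sum $\sum_{t\le\tau_i}f_t$, $1\le i\le k+1$, has quadratic growth with parameter $\kappa\Delta$. Put

$$
B=\min\Big\{LD\sqrt{kT},\ \frac{L^2k^{5/2}}{\kappa\sqrt T}\Big\}.
$$

Algorithm 1 has regret at most $C(LD\sqrt T+B)\log T$ on all such costs. Every learner has expected regret at least $c_dB-CLD\sqrt T$ on some such costs.

For $\kappa=\Theta(L/D)$, regret $\tilde O(LD\sqrt T)$ is therefore attainable exactly when $k=\tilde O(T^{2/5})$. The $k^2$ term of HSS exceeds $\sqrt T$ once $k$ passes $T^{1/4}$.

## 5 Discussion and Open Problems

Table 1 evaluates the bounds on several schedules.

| Schedule and assumption | Earlier upper bound | Optimal, announced | Optimal, on demand |
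|---|---|---|---|
| Evenly spaced, no growth | $k\sqrt T$ (restart, as listed in [1]) | $\sqrt{kT}$ | $\sqrt{kT}$ |
| Evenly spaced, $\lambda\asymp T/k$ | $\sqrt T+k^2+\mathcal G$ [1] | $\sqrt T+\min\{\sqrt{kT},k^{5/2}/\sqrt T\}$ | the same |
| Schedule of Corollary 1, $\lambda\asymp T$ | $T$ (trivial) | $\sqrt T$ | $T^{2/3}$ |
| All costs deleted at age $W\le T/2$, fixed comparator | $T/\sqrt W$ (tight for experts [5]) | $T/\sqrt W$ | $T/\sqrt W$ |

*Table 1: Regret for convex costs, omitting logarithms and problem constants.*

Some dependence on $k$ is needed in the leading term when growth is not assumed. The comparison table of HSS lists regret $\sqrt T$ for retraining on general convex costs. For their notion of regret, Corollary 2 rules this out for every algorithm. The same construction shows that their bound for adaptive learning rates cannot hold as stated (Appendix C.4).

Our results have three limitations. First, the bounds in Theorem 4 differ by a factor of $\log^2T$. Second, the cost of forgetting is incurred on rounds that are later deleted. The HSS regret counts these rounds, and a regret that ignores them may have a different rate. Third, Algorithm 1 stores the retained costs and solves a convex program in every round, whereas the passive algorithm of HSS takes one gradient step. We do not determine which schedules allow the optimal regret at that price.

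It would also be useful to know how much notice is enough. The learner of Theorem 3 is told the cell of a cost before that cost arrives. A warning given partway through the lifetime of the cost may lead to an intermediate rate.

## A Omitted Proofs for Section 2

*Proof of Lemma 1.* Moving an index within a cell $I$ of length $\ell$ changes its gap by at most $\ell-1$. The new value of $\tau-u+1$ lies strictly between $\ell$ and $5\ell$, so the new cell has length $\ell/2$, $\ell$ or $2\ell$. Both cells contain the new index. The new cell is therefore a half of $I$, or $I$ itself, or its parent.

The functions $n\mapsto\min\{n,a\}$ and $n\mapsto\sqrt n$ are subadditive. The requests of $I$ thus contribute at most $(3+\sqrt2)\min\{k_I,\sqrt\ell\}$ to $\mathcal G_{\rm dem}(\sigma')$. By Cauchy–Schwarz, they contribute at most $2\sqrt{k_I}$ to $\mathcal G_{\rm ann}(\sigma')$.

The period after the $i$-th remaining request is a union of original periods $(\tau_j,\tau_{j+1}]$ with $j\ge i$. The weights in $\mathcal M$ are nondecreasing and the square root is subadditive, so $\mathcal M(\sigma')\le\mathcal M(\sigma)$. ∎

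## B Omitted Proofs for Section 3

Throughout this appendix $L=D=1$, so $\|\partial_Jx\|\le1$. The radial derivative of $\psi$ is $\ln(1+\|v\|/\delta)$. Hence the $J$-th bracket in (2), which we call the *penalty* of $J$, satisfies

$$
0\le\text{penalty of }J\le\Lambda\sqrt{|J|}\,\|\partial_Jx\|. \tag{3}
$$

The Hessian of $\psi$ has eigenvalues $1/(\|v\|+\delta)$ and $\ln(1+\|v\|/\delta)/\|v\|$. Since $\ln(1+a)\ge a/(1+a)$,

$$
\nabla^2\psi(v)\succeq(\|v\|+\delta)^{-1}\,\mathrm{Id}. \tag{4}
$$

Fix a comparator tree $y$ and define the potential

$$
V(A)=\min_x\Phi_A(x)-\sum_{t\in A}f_t(y_{\{t\}}).
$$

Note that $V(\emptyset)=0$.

**Lemma 2** (Insertion). Let $t\notin A$, let $\bar x$ minimise $\Phi_A$, and put $z_t=\bar x_{\{t\}}$. Then

$$
f_t(z_t)-f_t(y_{\{t\}})\le V(A\cup\{t\})-V(A)+4/T .
$$

*Proof.* Take any tree $x$. Put $\rho_J=\|\partial_Jx-\partial_J\bar x\|$ and $M_J=\|\partial_Jx\|+\rho_J+\delta$.

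The function $\Phi_A$ is the sum of a convex function and the differentiable function $\sum_J2\sqrt{|J|}\,\psi(\partial_Jx)$. By first-order optimality, $\Phi_A(x)-\Phi_A(\bar x)$ is at least the Bregman divergence of the latter function. On the segment from $\partial_J\bar x$ to $\partial_Jx$ we have $\|v\|+\delta\le M_J$. So (4) gives

$$
\Phi_A(x)\ge\Phi_A(\bar x)+\sum_J\sqrt{|J|}\,\rho_J^2/M_J .
$$

Since $x_{\{t\}}=z_\circ+\sum_{J\ni t}\partial_Jx$, the Lipschitz property gives $f_t(x_{\{t\}})\ge f_t(z_t)-\sum_{J\ni t}\rho_J$. Therefore

$$
\Phi_{A\cup\{t\}}(x)\ge\Phi_A(\bar x)+f_t(z_t)+\sum_{J\ni t}\Big[\frac{\sqrt{|J|}\,\rho_J^2}{M_J}+\frac{\|\partial_Jx\|}{\sqrt{|J|}}-\rho_J\Big].
$$

By the AM–GM inequality, $\sqrt{|J|}\rho_J^2/M_J+M_J/\sqrt{|J|}\ge2\rho_J$. Each bracket is thus at least $\rho_J-(\rho_J+\delta)/\sqrt{|J|}\ge-\delta/\sqrt{|J|}$. Finally, $\sum_{J\ni t}|J|^{-1/2}\le4$. Minimising over $x$ proves the lemma. ∎

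**Lemma 3** (Removal). For every set $A$ and every dyadic interval $I$,

$$
V(A)-V(A\setminus I)\le2\Lambda\sqrt{|I|}+\Lambda\sum_{J\subsetneq I,\ J\cap A\ne\emptyset}\sqrt{|J|}\,\|\partial_Jy\| .
$$

*Proof.* Let $x$ minimise $\Phi_{A\setminus I}$. Define a tree $x'$ that agrees with $x$ at all $J\not\subseteq I$. For $J\subseteq I$, proceed from the top down. Set $x'_J=y_J$ if $J$ meets $A$, and otherwise copy the value of the parent.

We compare $\Phi_A(x')$ with $\Phi_{A\setminus I}(x)$.

- The costs on $A\setminus I$ are equal. The additional costs on $A\cap I$ are exactly $f_t(y_{\{t\}})$, so they cancel in $V(A)$.
- The penalties of intervals disjoint from $I$ are equal.
- For $J\supsetneq I$, the increment $\partial_J$ is unchanged and the penalty grows by at most $|I|/\sqrt{|J|}$. These increases sum to at most $3\sqrt{|I|}\le\Lambda\sqrt{|I|}$.
- By (3), the penalty of $I$ in $\Phi_A(x')$ is at most $\Lambda\sqrt{|I|}$.
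- For $J\subsetneq I$, we have $\partial_Jx'=\partial_Jy$ if $J$ meets $A$, and $\partial_Jx'=0$ otherwise. Apply (3) again.

The old penalties of intervals $J\subseteq I$ are nonnegative, and $\min\Phi_A\le\Phi_A(x')$. The lemma follows. ∎

*Proof of Theorem 2.* For the analysis, remove $[1,T]$ from $A$ after the last round. The potential then starts and ends at zero. Its total increase over insertions therefore equals its total decrease over removals.

Each removal concerns a dyadic interval that has ended, possibly a singleton. Once an interval $J$ has appeared in the sum of Lemma 3, it never meets $A$ again. So each $J$ appears at most once.

A cell $I$ causes at most $\min\{k_I,\sqrt{|I|}\}$ singleton removals. It is itself removed at most once, and only if $k_I\ge\sqrt{|I|}$. The square roots of the lengths of all removed intervals thus sum to at most $2\mathcal G_{\rm dem}+\sqrt T$. Lemmas 2 and 3 give

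$$
\sum_t\big[f_t(z_t)-f_t(y_{\{t\}})\big]\le4+2\Lambda(\sqrt T+2\mathcal G_{\rm dem})+\Lambda\sum_{J\ne[1,T]}\sqrt{|J|}\,\|\partial_Jy\|. \tag{5}
$$

Choose $y_J=z_i^\star$ if $J\subseteq(\tau_i,\tau_{i+1}]$ for some $i$, and $y_J=z_0^\star$ otherwise. The left side of (5) is then the regret.

As in the stability lemma of HSS, the inequality $F_i(z_i^\star)\le F_i(z_0^\star)$ implies

$$
\tfrac\lambda2\|z_i^\star-z_0^\star\|^2\le F(z_i^\star)-F(z_0^\star)\le i\,\|z_i^\star-z_0^\star\|.
$$

Hence

$$
\|z_i^\star-z_0^\star\|\le\min\{1,2i/\lambda\}. \tag{6}
$$

Below the root, $\partial_Jy$ vanishes unless $J$ is a maximal dyadic subinterval of some $(\tau_i,\tau_{i+1}]$. In that case it equals $z_i^\star-z_0^\star$. Each period has at most two such subintervals of each length, so the square roots of their lengths sum to at most $7\sqrt{\Delta_i}$. The last sum in (5) is therefore at most $14\mathcal M$. ∎

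*Proof of Theorem 3.* On rounds that will never be deleted, run Algorithm 1. Insert only those rounds and make no removals. For each cell $I$, serve the $k_I$ rounds whose requests have cell $I$ by a separate copy of online gradient descent with step size $1/\sqrt{k_I}$.

The first learner never uses a deleted cost. By (1), the copy for $I$ makes its last output before any of its costs is deleted. The combined learner is therefore exact.

The proof of (5) bounds the regret on the never-deleted rounds by $4+\Lambda(2\sqrt T+14\mathcal M)$. The copy for $I$ has regret at most $\sqrt{k_I}$ against $z_0^\star$ [12]. By (6), replacing $z_0^\star$ with the correct comparators on the $k$ deleted rounds adds at most

$$
k\min\{1,2k/\lambda\}\le4\sum_{i=1}^k\min\{1,i/\lambda\}\le4\mathcal M .
$$

Adding these three bounds proves the theorem. ∎

If regret is measured against $z_0^\star$ throughout, take $y$ constant in both proofs. All terms involving $\mathcal M$ then vanish.

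## C Omitted Proofs for Section 4

Rescale so that $\mathcal K=[0,1]^d$, $D=\sqrt d$ and $L=4\sqrt d$. The condition of Theorem 4 becomes $\lambda\le T-\tau_k$, and $\mathcal M=\sum_i\min\{1,4i/\lambda\}\sqrt{\Delta_i}$.

We write $z(l)$ for the $l$-th coordinate of $z$, $e_l$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector. All costs below can be made nonnegative by adding a constant.

### C.1 The cost of forgetting

Put $n_0=\lceil5\sqrt{T\ln T}\rceil$ and $n=\max\{\lceil\lambda/2\rceil,n_0\}$. For large $T$ we have $n\le T/2$.

Consider *groups* of rounds inside $[1,T-n]$, each ending before the next begins. Group $\gamma$ consists of $m_\gamma$ disjoint intervals of length $w_\gamma$, called *blocks*. It has a bias $q_\gamma\in[0,1]$ such that

$$
m_\gamma q_\gamma^2/w_\gamma\le1/16 .
$$

In each block, one round is *marked*, uniformly and independently. Each request deletes the marked round of a prescribed block at a prescribed time. We require the following condition for every group.

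**(S)** The marked rounds of all earlier groups are deleted before the group begins, and no other request arrives until after it ends.

**Lemma 4.** For every on-demand $(\alpha,\varepsilon)$-OLU, there are marks and affine costs satisfying Assumption 1 for which all $z_i^\star$ coincide and

$$
\mathbb E\operatorname{Regret}_T\ge\tfrac12\sum_\gamma m_\gamma q_\gamma-1 .
$$

If all blocks have length one, this also holds for announced OLUs.

*Proof.* **The costs.** Draw $s$ uniformly from $\{\pm1\}^d$, independently of the marks. Write $\bar z=2z-\mathbf 1$ and set $f_t(z)=-\langle g_t,\bar z\rangle$. Given $s$ and the marks, choose the vectors $g_t$ independently as follows.

- In an unmarked round of a block, $g_t$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$.
- In a marked round of group $\gamma$, $g_t$ takes each value $g$ in that set with probability $(1+q_\gamma\langle s,g\rangle)/(2d)$. Its mean is $q_\gamma s/d$.
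- In the last $n$ rounds, $g_t=s$.
- In all other rounds, $g_t=0$.

Let $X=\sum_t\langle g_t,s-\bar z_t\rangle$. This is the regret against the vertex $z^s=(s+\mathbf 1)/2$.

**Information in a marked round.** Fix a block in a group with parameters $m,w,q$, and let $u$ be its marked round. Let $Y$ consist of $u$, the requests received up to round $u$, and the vectors $g_t$ with $t<u$ that have not been deleted by then.

By (S), $Y$ has two parts. The first contains the vectors in the earlier blocks of the current group, without their marks. The second contains only positions of marks and unmarked vectors. The second part is independent of $s$ and the first part jointly.

Given $s$, the earlier blocks of the group are independent. Each has density $1+\frac qw\sum_t\langle s,g_t\rangle$ with respect to the uniform law. Under the uniform law, the terms $\langle s,g_t\rangle$ are independent uniform signs. So the $\chi^2$-divergence of a block is $q^2/w$. This bounds its KL divergence, and hence

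$$
I(s;Y)\le mq^2/w\le1/16 .
$$

Let $Q_Y$ be the law of the round-$u$ output in the reference run for the latest request received. If there has been no request, use the actual run. This law depends only on $Y$. That remains true for an announced learner when all blocks have length one, since the schedule is then deterministic.

KL divergence is at most $\alpha$-Rényi divergence for $\alpha\ge1$. So for every realisation of the costs and marks, Definition 1 and data processing give $\mathrm{KL}(\operatorname{law}(z_u)\,\|\,Q_Y)\le\varepsilon$. By convexity of KL,

$$
I(s;z_u\mid Y)\le\mathbb E\,\mathrm{KL}\big(\operatorname{law}(z_u\mid s,Y)\,\|\,Q_Y\big)\le\varepsilon .
$$

It follows that $I(s;z_u)\le1/16+\varepsilon\le d/8$.

**Expected regret.** For fixed $v\in[-1,1]^d$ we have $\mathbb Ee^{\theta\langle s,v\rangle}\le e^{\theta^2d/2}$. The Donsker–Varadhan inequality, used as in [13], gives

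$$
\theta\,\mathbb E\langle s,\bar z_u\rangle\le I(s;z_u)+\theta^2d/2 .
$$

Taking $\theta=1/2$ yields $\mathbb E\langle s,\bar z_u\rangle\le d/2$.

Given $s$ and the marks, $g_t$ is independent of $z_t$. Each marked round therefore contributes $\frac qd\big(d-\mathbb E\langle s,\bar z_u\rangle\big)\ge q/2$ to $\mathbb EX$. Unmarked rounds before the last $n$ contribute zero, and the last $n$ rounds contribute nonnegative amounts. Thus $\mathbb EX\ge\frac12\sum_\gamma m_\gamma q_\gamma$.

**The comparators.** Fix $i$ and $l$. Sum $s(l)g_t(l)$ over the rounds $t\le T-n$ that survive the first $i$ deletions. Given $s$ and the marks, the terms are independent, lie in $[-1,1]$, and have nonnegative means. By Hoeffding's inequality, the sum is below $-n/2$ with probability at most $e^{-n^2/(8T)}\le T^{-3}$.

Let $E$ be the event that this happens for no pair $(i,l)$. Then $\Pr(E^c)\le d/T^2$. On $E$, adding the last $n$ rounds shows that for every $i$,

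$$
F_i(z)-F_i(z^s)\ge n\|z-z^s\|_1\ge\tfrac\lambda2\|z-z^s\|^2 .
$$

So on $E$, Assumption 1 holds, every $z_i^\star$ equals $z^s$, and the regret equals $X$.

Since $|X|\le2dT$, we have $|\mathbb E[X\mid E]-\mathbb EX|\le4d^2/T\le1$. The event $E$ does not depend on the learner's randomness, so some realisation in $E$ has the claimed expected regret. ∎

### C.2 The cost of the moving comparator

Call a round *kept* if it is never deleted. Let $N_i$ be the number of kept rounds in $(\tau_i,\tau_{i+1}]$.

**Lemma 5.** Fix a schedule, $1\le j\le k$ and $0\le\lambda\le T$. Put $r=\min\{1,j/(2\lambda)\}$. For every announced learner, whether or not it unlearns, there are convex, $L$-Lipschitz, $3$-smooth costs satisfying Assumption 1 with

$$
\mathbb E\operatorname{Regret}_T\ge\frac r6\sum_{i=j}^k\sqrt{N_i}-30d\sqrt T .
$$

*Proof.* Let $b=\lceil4\sqrt T\rceil$. If there are fewer than $5b$ kept rounds, the bound is negative, and $f_t(z)=\|z\|^2$ gives nonnegative regret. Otherwise set

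$$
f_t(z)=\langle g_t,z\rangle+\omega(z)+\eta h_t(z),\qquad \omega(z)=\sum_l\big(z(l)-r\big)_+^2,
$$

with $g_t$, $h_t$ and $\eta$ chosen below.

**The linear terms.**

- For $i\le j$, set $g_{u_i}=\mathbf 1$. For $i>j$, set $g_{u_i}=0$.
- The first $2b$ kept rounds are *opening* rounds, with $g_t=\mathbf 1$.
- The last $3b$ kept rounds are *closing* rounds. They share one vector, chosen so that the $g_t$ sum to zero over all kept rounds.
- The remaining kept rounds are *random* rounds. Draw independent uniform signs $\xi_t$. Set $g_t=\xi_te_2$ until the running sum of the signs first reaches $\pm b$, and set $g_t=0$ afterwards.

Because of the stopping rule, the closing vector lies in $[-1,0]^d$. Let $S_i$ be the sum of $g_t(2)$ over the random rounds in $(\tau_i,\tau_{i+1}]$.

**The small terms.** Put $a_i=(i-j)_+\,r/k$. The numbers $a_j,\dots,a_k$ are distinct and lie in $[0,r]$. Choose a polynomial $\chi$ such that, for $i\ge j$, $\chi(a_i)=r$ if $S_i<0$ and $\chi(a_i)=0$ otherwise. Define

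$$
H(z)=\tfrac12\sum_{l\ne2}z(l)^2+\nu\big(z(2)-\chi(z(1))\big)^2 .
$$

With $v=e_2-\chi'(z(1))e_1$, its Hessian is

$$
\sum_{l\ne2}e_le_l^\top+2\nu\,vv^\top-2\nu\big(z(2)-\chi(z(1))\big)\chi''(z(1))\,e_1e_1^\top .
$$

So $H$ is convex on $\mathcal K$ for small enough $\nu>0$.

Set $h_{u_i}(z)=(r/k)\,z(1)$ for $i>j$, set $h_T=H-\sum_{i>j}h_{u_i}$, and set all other $h_t$ to zero. Round $T$ is kept, so these choices do not conflict. Choose $\eta>0$ so small that, on $\mathcal K$ and for all $t$,

$$
\eta|h_t|\le\tfrac1{2T},\qquad\eta\|\nabla h_t\|\le1,\qquad\eta\|\nabla^2h_t\|\le1,\qquad\eta\|\nabla H\|\le\tfrac12 .
$$

Each $f_t$ is then convex, $4\sqrt d$-Lipschitz and $3$-smooth.

**The comparators.** By construction,

$$
F_i(z)=(j-i)_+\langle\mathbf 1,z\rangle+(T-i)\,\omega(z)+\eta\big(H(z)-a_iz(1)\big).
$$

For $i<j$, all partial derivatives are positive, so $z_i^\star=0$. For $i\ge j$, the last term has the unique minimiser $(a_i,\chi(a_i),0,\dots,0)$. The function $\omega$ vanishes there, so this point is $z_i^\star$.

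For $v\ge0$ we have

$$
rv+(v-r)_+^2\ge v^2/2. \tag{7}
$$

This is immediate for $v\le r$. For $v\ge r$, the left side equals $\frac34v^2+(\frac v2-r)^2$. Since $j/2\ge\lambda r$ and $T\ge\lambda$, it follows that

$$
F(z)-F(0)\ge\tfrac j2\langle\mathbf 1,z\rangle+T\omega(z)\ge\tfrac\lambda2\|z\|^2 .
$$

So Assumption 1 holds.

**Expected regret.** The terms $\omega$ contribute nonnegative regret, since $\omega$ vanishes at every comparator. The terms $\eta h_t$ contribute at least $-1$.

For the linear terms, the rounds $u_1,\dots,u_j$ precede $\tau_j$ and have comparator $0$, so they contribute nonnegative regret. The opening and closing rounds contribute at least $-5bd$. In a random round, all earlier costs are determined by earlier signs, so $\mathbb E\langle g_t,z_t\rangle=0$. The comparators' total linear cost on random rounds is $-r\sum_{i\ge j}(S_i)_-$, where $(S)_-=\max\{-S,0\}$.

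It remains to bound $\mathbb E(S_i)_-$. Suppose period $i$ has $N_i'$ random rounds, and let $\tilde S_i$ be the sum of their signs without stopping. Khintchine's inequality in the form $\mathbb E|\tilde S_i|\ge\sqrt{N_i'/2}$ [14], together with symmetry, gives

$$
\mathbb E(\tilde S_i)_-\ge\tfrac12\sqrt{N_i'/2},\qquad\mathbb E(\tilde S_i)_-^2=N_i'/2 .
$$

By Kolmogorov's maximal inequality, the walk is stopped with probability at most $T/b^2\le1/16$. Cauchy–Schwarz now gives

$$
\mathbb E(S_i)_-\ge\tfrac12\sqrt{N_i'/2}-\tfrac14\sqrt{N_i'/2}\ge\tfrac16\sqrt{N_i'} .
$$

Finally, $\sum_{i\ge j}\sqrt{N_i'}\ge\sum_{i\ge j}\sqrt{N_i}-5b$, and $5b/6+5bd+1\le30d\sqrt T$. The bound therefore holds on average over the signs, and hence for some fixed choice of them. ∎

### C.3 Proof of Theorem 4

The upper bounds follow from Theorems 1–3 and Lemma 1. For the lower bounds, note that $R_{\rm dem}\ge R_{\rm ann}$.

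**The term $\sqrt T$.** Omit all requests. Apply Lemma 4 to a single group of $T/2$ blocks of length one, with bias $1/(4\sqrt{T/2})$. This gives

$$
R_\bullet\ge\tfrac18\sqrt{T/2}-1. \tag{8}
$$

**The terms $\mathcal G_\bullet$.** Discard the cells not contained in $[1,T-n]$. By (1), their requests arrive after round $T-n$. If $n=\lceil\lambda/2\rceil$, there are no such requests, because $n\le T-\tau_k$. Otherwise there are at most $n_0$. So $\mathcal G_\bullet$ falls by at most $n_0$.

Classify the remaining cells $(p\ell,(p+1)\ell]$ by $\ell$ and by $p$ modulo $5$. There are at most $5\log_2T$ classes. Keep only the requests of the class that contributes most to $\mathcal G_\bullet$. Each cell $I$ of this class with $k_I\ge1$ provides one group.

- *On demand.* Take $w=\lfloor\sqrt{|I|}\rfloor$, $m=\min\{k_I,w\}$ and $q=1/4$. Place $m$ disjoint blocks of length $w$ in $I$. Keep $m$ requests of $I$ and move their indices to the marked rounds. Then $mq\ge\frac18\min\{k_I,\sqrt{|I|}\}$.
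- *Announced.* Use the $k_I$ original indices as blocks of length one, with $q=1/(4\sqrt{k_I})$. Then $mq=\frac14\sqrt{k_I}$.

Every resulting schedule lies in $\mathcal N(\sigma)$. By (1), the requests of a cell arrive after it ends and before the next cell of its class begins. So (S) holds, and Lemma 4 gives

$$
R_\bullet\ge\frac{\mathcal G_\bullet-n_0}{80\log_2T}-1. \tag{9}
$$

**The term $\mathcal M$.** Fix $1\le j\le k$. Put $r_j=\min\{1,j/(2\lambda)\}$ and $\Sigma_j=\sum_{i\ge j}\sqrt{\Delta_i}$. Keep the first $j$ requests and every fourth request after them. Let $N$ be the number of later requests kept.

Let $\Sigma'$ be the sum of the square roots of the new period lengths after $\tau_j$. Each new period merges at most four old ones, so $\Sigma'\ge\Sigma_j/2$. Also, $N$ of the new periods have length at least four, so $\Sigma'\ge2N$. At most $N$ rounds after $\tau_j$ are deleted. Hence, for the new schedule,

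$$
\sum_{i\ge j}\sqrt{N_i}\ge\Sigma'-N\ge\Sigma_j/4 .
$$

Lemma 5 gives

$$
R_\bullet\ge r_j\Sigma_j/24-30d\sqrt T. \tag{10}
$$

Splitting the sum defining $\mathcal M$ into ranges $j\le i<2j$, with $j$ a power of two, shows that

$$
\mathcal M\le16\log_2T\cdot\max_jr_j\Sigma_j .
$$

The subtracted terms in (9) and (10) are $O(d\sqrt T)$, which is $O(dR_\bullet)$ by (8). Thus each of $\sqrt T$, $\mathcal G_\bullet$ and $\mathcal M$ is $O(dR_\bullet\log T)$. Since $LD=4d$, the lower bounds follow.

In Lemma 4 all comparators equal $z_0^\star$. So (8) and (9) also prove the statement for a fixed comparator. ∎

### C.4 Proofs of the corollaries

*Proof of Corollary 1.* We have $\min\{k_I,\sqrt{|I|}\}\le(k_I|I|)^{1/3}$, and the lengths of all cells sum to at most $T\log_2T$. Hölder's inequality gives

$$
\mathcal G_{\rm dem}\le(T\log_2T)^{1/3}\,\mathcal G_{\rm ann}^{2/3}\le T^{1/6}(\log_2T)^{1/3}\big(\sqrt T+\mathcal G_{\rm ann}\big).
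$$

The first claim now follows from Theorem 4.

For the second, write $T=m^3$ and take

$$
k=m^2/4,\qquad\tau_i=T/4+im,\qquad u_i=\tau_i-m^2 .
$$

Then $\tau_k=T/2$, so $\lambda=LT/(8D)$ is admissible. There are $m/2$ cells, each of length $m^2/2$ and each with $m/2$ requests. Therefore

$$
\mathcal G_{\rm dem}=T^{2/3}/4,\qquad\mathcal G_{\rm ann}=(m/2)^{3/2}\le\sqrt T,\qquad\mathcal M\le\frac{8k}T\sqrt{kT}=\sqrt T .
$$

Theorem 4 gives the two rates. ∎

*Proof of Corollary 2.* For the lower bound, combine (8) with (10) for $j=1$, where $r_1=1$, and use $\Delta_0\le T$.

For the upper bound, restart online gradient descent with decreasing step sizes at each request. This is an exact OLU. It has regret $O(LD\sqrt{\Delta_i})$ against any fixed point between restarts [12]. The restart periods and comparator periods are offset by one round, which adds at most $kLD\le LD\sum_i\sqrt{\Delta_i}$. ∎

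*Proof of Corollary 3.* Here $\lambda=\kappa\Delta$. Directly from the definitions, $LD\mathcal M\le2B$. If $k>\sqrt T$, then $B\ge LDk$. Hence $LD\,\mathcal G_{\rm dem}\le LDk\le LD\sqrt T+B$ in all cases, and Theorem 2 gives the upper bound.

For the lower bound, the normalisation gives $\lambda\le\Delta$. Apply Lemma 5 with $j=\lceil k/2\rceil$. Every period has $N_i\ge\Delta/2$, and $r\ge\min\{1,k/(4\kappa\Delta)\}$. This yields the stated regret.

It remains to check the growth of the partial sums up to $\tau_i$ for $i\le k$. Such a sum has the form $\langle P,z\rangle+\tau_i\omega(z)$, with $\tau_i\ge\lambda$. By (7), it suffices to show that every coordinate of $P$ is at least $\lambda r=\min\{\lambda,j/2\}$. The terms $\eta h_t$ with $t<T$ have nonnegative slopes. So does every partial sum of the $g_t$ over kept rounds.

If $i\ge j/2$, the rounds $u_1,\dots,u_{\min\{i,j\}}$ already contribute at least $j/2$ to each coordinate.

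If $i<j/2$, then $\tau_i\le T/2$. At least $T/4\ge3b$ kept rounds remain, so no closing round has occurred. There are two cases.

- If the opening rounds are not finished, every round so far has $g_t=\mathbf 1$. Each coordinate of $P$ is then at least $\tau_i\ge\lambda$.
- If they are finished, each coordinate is at least $2b-b\ge\sqrt T\ge\min\{\Delta,k\}\ge\lambda r$.

So all the required partial sums have quadratic growth with parameter $\lambda$. ∎

**The adaptive bound of HSS.** Let $p(t)=\sum_{s\le t}\|\nabla f_s(z_s)\|^2$. For fixed $d,L,D,\varepsilon$ and smoothness, and with no growth assumption, their bound for adaptive learning rates is

$$
O\Big(1+\sqrt{\text{total comparator cost}}+k^2\sqrt{\textstyle\sum_ip(\tau_i)/p(u_i)^2}\Big).
$$

Apply Lemma 5 with $\lambda=0$, $j=1$, evenly spaced requests and $u_i=\tau_i-1$. Fix $k$ and let $T\to\infty$. Here $r=1$, so $\omega$ can be omitted and all costs before round $T$ are linear. Their algorithm leaves $\mathcal K$ only by adding centred noise at deletion times, which does not change its expected cost in those rounds. The proof of the lemma therefore applies to it.

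The opening rounds ensure $p(u_i)\ge\sqrt T$, while $p(\tau_i)=O(T)$. The displayed bound is thus $O(\sqrt T+k^{5/2})$. Lemma 5 gives regret $\Omega(\sqrt{kT})-O(\sqrt T)$, which exceeds that bound for a large enough fixed $k$ and all large $T$.
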